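# TWO-LAYER SGD LEARNS THE SUBSPACE AND THE KALMAN GAIN IN STREAMING LOW-RANK REGRESSION WITH ISOTROPIC DESIGN AND WELL-SPACED JUMPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regression vector jumps up to about $K$ times in $T$ rounds inside an unknown $r$-dimensional subspace of $\mathbb R^d$. We show that constant-step stochastic gradient descent (SGD) on a two-layer linear network of width $d$ exploits this subspace without knowing the rank or the change times, and without replay or a spectral step. The results are asymptotic. They assume isotropic Gaussian covariates, targets with norm between a constant and 1, jumps at least $J=T/K$ rounds apart, a horizon polynomial in $J$, and a growing dimension that is at most a small power of $J$. The initialization is a scaled identity, and the step size is set from $d$, $J$ and the noise level $\sigma$.

Every learner that is linear in the responses has dynamic regret $\Omega(\sigma\sqrt{dKT})$ on some rank-one path. Under an excitation condition and with $K\gg d\log d$, two-layer SGD from a small initialization has regret at most $(\sqrt2+o(1))\sigma\sqrt{rKT}$ with high probability when $r=o(d)$. Periodic resets give the same order without excitation, and allow the subspace to change occasionally. For i.i.d. tasks of fixed rank, with $K\ge d^3$ and $d$ at least polylogarithmic in $J$, the effective step-size matrix converges in time average to a multiple of the Kalman gain. The regret is then asymptotically $\sqrt2$ times that of the constant-gain Kalman filter that knows the subspace and the task covariance. Weight decay on the output layer reduces this ratio to 1.

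## 1 INTRODUCTION

Anonymous (2027) order learners for streaming low-rank regression by their regret under $\sqrt T$ jumps. Decaying steps give $\Omega(T)$, fixed windows give $T^{3/4}$, and change detection gives $\sqrt T\log T$. Their motivation is the training of factorized models such as low-rank adapters (Hu et al., 2022), but their theorems do not cover such training. When the subspace is unknown, their algorithms are given its dimension and estimate it by a separate moment method.

We ask what gradient training of a factorized model achieves on such a stream. The model $\theta=Wa$ with a square matrix $W$ imposes no rank constraint, and the learner sees one task at a time. Nevertheless, the noise of SGD leads $W$ to the task subspace and gives each direction in it the step size that filtering theory prescribes.

**Contributions.** The upper bounds hold in the regime of Assumptions 1 and 2: isotropic design, well-spaced jumps, and dimension at most a small power of the spacing.

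1. **A lower bound for linear learners.** By Theorem 1, learners that are linear in the responses pay $\sqrt{dKT}$ even at rank one. This covers one-layer SGD with any preset schedule or momentum.
2. **Dimension-free regret of two-layer SGD.** By Theorem 3, SGD pays $O(\sqrt{rKT})$ on every excited path with enough segments, with an explicit leading constant. Excitation is unnecessary over a limited horizon, or with periodic resets (Corollary 6).
3. **Convergence to the Kalman gain.** For sufficiently many i.i.d. tasks of fixed rank, Theorem 5 identifies the limiting step-size matrix and the exact asymptotic regret.

| Learner | Given the subspace | Worst-case regret divided by $\sigma\sqrt{KT}$ |
|---|---|---|
| Any linear learner | no | $\ge\frac2\pi\sqrt d$ |
| Any linear learner | yes | $\ge\frac2\pi\sqrt r$ |
| Two-layer SGD | no | $\le\sqrt{2r}$ |
| Two-layer SGD with output-layer weight decay | no | $\le\sqrt r$ |

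Table 1: Leading terms, under the conditions of Theorems 1 and 3.

**Main technical ideas.** First, each segment splits into a short phase of gradient flow and a long phase of noise-driven drift. The drift shrinks the network outside the task subspace, which reduces the dynamics to $r$ dimensions. Second, the reduced dynamics have a dual variable $v$ in the unit ball. A log-determinant is conserved by the gradient flow and grows under the drift whenever $\|v\|^2\gg r/d$, so $v$ is small on average. Third, an exact monotonicity formula bounds the loss after a jump by the values of $v$ before and after the transient. It holds however close the trajectory passes to a saddle. Finally, for i.i.d. tasks the averaged dynamics decrease the tracking cost of a constant-gain filter, whose minimizer is the Kalman gain.

**Notation.** Unmarked norms are Euclidean or operator norms. The letter $C$ denotes constants that depend only on parameters declared fixed.

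## 2 RELATED WORK

**Tracking under drift.** The optimal constant gain for a drifting parameter is classical (Benveniste et al., 1990; Ljung & Gunnarsson, 1990). Sutton (1992) learns gains by explicit meta-gradients, and Ollivier (2018) relates the natural gradient to Kalman filtering. Our learner computes neither. The suboptimality of linear estimators is a theme of Donoho & Johnstone (1998) and, in forecasting, of Baby & Wang (2019).

**Shared linear representations.** Moment methods (Tripuraneni et al., 2021) and gradient-based meta-learning (Saunshi et al., 2020; Collins et al., 2022) learn a common subspace from data grouped by task. Recent sequential methods use a dedicated subspace routine (Duong et al., 2026; Khosravi & Huo, 2026). The detector-based learner of Anonymous (2027) has a better dependence on $T$ than SGD has here. To our knowledge, no earlier regret bound shows that SGD alone adapts to an unknown subspace in an unsegmented stream, and its convergence to the Kalman gain is also new.

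**Implicit bias of gradient noise.** For one fixed task, label noise moves SGD along the minimizers toward smaller Hessian trace (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Our Lemma 8 is a quantitative instance of that principle. Gradient flow conserves the imbalance between layers (Du et al., 2018). Ziyin et al. (2024), the closest work, show that noise drives this imbalance to an equilibrium that depends on the dimension. Noise also removes unused directions (Chen et al., 2023; Varre et al., 2024; Zhang et al., 2026). These works treat a stationary target, for which a single-output network needs only one feature. We combine the drift with repeated jumps and compute the resulting regret.

## 3 PROBLEM SETTING AND THE LINEAR BARRIER

**Model.** In round $t\le T$ the learner chooses $\theta_t$ and then sees
$$x_t\sim\mathcal N(0,I_d),\qquad y_t=\langle\theta_t^*,x_t\rangle+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2).$$
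Covariates and noise are independent of each other, across rounds, and of the path $\theta_t^*=Ub_t$. The matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns, and $\sigma>0$ is fixed. The dynamic regret is
$$\mathcal R_T=\tfrac12\sum_{t\le T}\|\theta_t-\theta_t^*\|^2 .$$

**Assumption 1** (Spacing and size). *Consecutive changes of $b_t$ are at least $J$ rounds apart, and $b_0\le\|b_t\|\le1$ for a fixed $b_0>0$.*

We write $K=T/J$. Limits are taken as $J\to\infty$, uniformly over admissible paths.

### 3.1 Theorem 1: Impossibility for Linear Learners

A learner is *linear* if $\theta_t$ is an affine function of $y_1,\dots,y_{t-1}$, with coefficients that may depend arbitrarily on $t$ and on past covariates. Examples are one-layer SGD with preset steps and momentum, unclipped windowed least squares, and Kalman filters with a preset model.

**Theorem 1** (Impossibility for linear learners). *Let the segments have length $J$ and a uniformly random offset. Let their targets be centered and mutually uncorrelated, with common covariance $M\preceq I$. Suppose that $J$ times the smallest nonzero eigenvalue of $M$ tends to infinity. Then every linear learner, even one that knows $M$, has*
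$$\mathbb E\mathcal R_T\ge\Big(\frac2\pi-o(1)\Big)\,\sigma\operatorname{tr}(M^{1/2})\sqrt{KT}.$$
*In particular, if $d=o(J)$, every linear learner has expected regret at least $(\frac2\pi-o(1))\sigma\sqrt{dKT}$ on some path that satisfies Assumption 1 and takes only the values $\pm\omega$ for one unit vector $\omega$.*

The proof is in Section A. Taking $M=UU^\top/r$ gives the second row of Table 1.

## 4 ADAPTATION TO AN UNKNOWN SUBSPACE

### 4.1 Algorithm: Two-Layer SGD

**Definition 2** (Two-layer SGD). *Fix $c>0$. For an integer $m\ge d$ and a scale $p_0>0$, set*
$$\eta=\sqrt{\frac{c}{\sigma^2mJ}},\qquad \rho=\frac{c}{2J}\Big(1-\frac dm\Big),\qquad W_1=\sqrt{p_0}\,I_d,\qquad a_1=0 .$$
*Predict $\theta_t=W_ta_t$. With $g_t=(y_t-\langle\theta_t,x_t\rangle)x_t$, update*
$$W_{t+1}=W_t+\eta\,g_ta_t^\top,\qquad a_{t+1}=(1-\rho)a_t+\eta\,W_t^\top g_t .$$

The case $m=d$ is *plain SGD* on the squared loss, with no regularization. Larger $m$ means a smaller step together with weight decay on $a$. Separate step sizes $\eta_W,\eta_a$ for the layers are also covered, since rescaling the layers turns them into $\eta=\sqrt{\eta_W\eta_a}$ and changes only $p_0$.

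To first order, $\theta_{t+1}-\theta_t=\eta H_tg_t$, where
$$H_t=W_tW_t^\top+\|a_t\|^2I .$$
We call $\eta H_t$ the *effective gain*. It starts as a multiple of the identity.

### 4.2 Unknown-Subspace Sufficiency

Let $c_0>0$ be a sufficiently small absolute constant, and put $\Lambda=J^{c_0}$.

**Assumption 2** (Scaling). *$m\to\infty$, $\;m\le\Lambda$, $\;T\le J^{10}$, and $1/m\le p_0\le\sqrt m$.*

**Assumption 3** (Excitation). *For a fixed $\mu>0$ and every unit $\omega\in\mathbb R^r$, every window of $\lceil m^{1/100}\rceil J$ rounds contains a round with $\langle\omega,b_t\rangle^2\ge\mu$.*

**Theorem 3** (Dimension-free regret). *Let Assumptions 1 and 2 hold, and let $K\ge K_\star:=m\log m+dp_0\sqrt m$. Suppose that either $K\le m\log(\Lambda)/c$ or Assumption 3 holds. Then, with probability at least $1-J^{-100}$,*
$$\mathcal R_T\le C\sqrt{rKT}.$$
*If also $K/K_\star\to\infty$ and $r/m\to0$, then with the same probability*
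$$\mathcal R_T\le(1+o(1))\Big[\frac1{\sqrt c}+\frac{\sqrt c}4\Big(1+\frac dm\Big)\Big]\sigma\sqrt{rKT}. \tag{1}$$

The bracket equals $\sqrt2$ for plain SGD with $c=2$. It tends to 1 for $c=4$ and $m/d\to\infty$. No minimum jump size is needed, and the tuning does not involve $r$. Sections B and C contain the proof.

### 4.3 Lower-Bound Comparison

**Corollary 4** (Separation from every linear learner). *Let $K=J=\sqrt T$ and $d\to\infty$ with $d\le\Lambda$. On rank-one paths satisfying Assumption 1, plain SGD with $c=2$ and $p_0=1$ has $\mathcal R_T\le(\sqrt2+o(1))\sigma T^{3/4}$ with high probability. Every linear learner has worst-case expected regret at least $(\frac2\pi-o(1))\sigma\sqrt d\,T^{3/4}$ on these paths.*

This follows from Theorems 1 and 3, because Assumption 3 is automatic at rank one.

## 5 CONVERGENCE TO THE KALMAN GAIN

Now let the segments have length $J$, apart from possibly shorter first and last ones. Let their coefficients be i.i.d. from a fixed centered law on $\{b\in\mathbb R^r:b_0\le\|b\|\le1\}$, with fixed $r$ and covariance $\Sigma\succ0$.

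**The benchmark.** Consider a filter $\theta_{t+1}=\theta_t+U\Gamma U^\top g_t$ that knows $U$, with a constant gain $\Gamma\succ0$ of order $J^{-1/2}$. Write $\epsilon=b_t-U^\top\theta_t$. One round changes $\epsilon^\top\Gamma^{-1}\epsilon$ by $-(2-o(1))\|\epsilon\|^2+\sigma^2\operatorname{tr}\Gamma$ in conditional mean. A jump after a full segment raises its mean by $(2+o(1))\operatorname{tr}(\Sigma\Gamma^{-1})$. The expected regret is therefore
$$\big(\tfrac14+o(1)\big)\big(\sigma^2T\operatorname{tr}\Gamma+2K\operatorname{tr}(\Sigma\Gamma^{-1})\big).$$
The leading term has minimizer and minimum
$$\Gamma_{\rm Kal}=\frac1\sigma\sqrt{\frac2J}\,\Sigma^{1/2},\qquad \mathcal R_{\rm Kal}=\frac\sigma{\sqrt2}\operatorname{tr}(\Sigma^{1/2})\sqrt{KT}.$$
The gain $\Gamma_{\rm Kal}$ solves the Riccati equation $\sigma^2\Gamma^2=2\Sigma/J$. It is the classical steady-state Kalman gain for increments of covariance $2\Sigma/J$ per round.

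**Theorem 5** (SGD learns the Kalman gain). *In this model, let Assumption 2 hold, with $m\ge(\log J)^{200}$ and $K\ge m^3$. With probability tending to one,*
$$\frac1T\sum_{t\le T}\Big\|\eta H_t-\sqrt{c/2}\;U\Gamma_{\rm Kal}U^\top\Big\|^2=o\big(\|\Gamma_{\rm Kal}\|^2\big) \tag{2}$$
*and*
$$\mathcal R_T=(1+o(1))\Big[\frac1{2\sqrt c}+\frac{\sqrt c}4\Big(1+\frac dm\Big)\Big]\sigma\operatorname{tr}(\Sigma^{1/2})\sqrt{KT}. \tag{3}$$

The proof is in Section D. The limit does not depend on $p_0$, and at $c=2$ it is the Kalman gain itself.

Plain SGD with $c=1$ has regret $(\sqrt2+o(1))\mathcal R_{\rm Kal}$. By Theorem 1, with a random offset this is within a factor $\pi/2+o(1)$ of every linear learner that knows $U$ and $\Sigma$. The excess over $\mathcal R_{\rm Kal}$ comes from the term $\|a_t\|^2I$ of $H_t$, which is small in norm but carries half of the trace. Weight decay removes this excess: for $c=2$ and $m/d\to\infty$, the regret is $(1+o(1))\mathcal R_{\rm Kal}$.

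## 6 EXTENSION TO MOVING SUBSPACES

**Corollary 6** (Resets replace excitation). *Let $d\to\infty$, $d\le\Lambda^{1/3}$, $T\le J^{10}$ and $K\ge K_0:=\lceil2d\log d\rceil$. Let $\theta_t^*$ obey the spacing and size conditions of Assumption 1. Suppose it lies in an $r$-dimensional subspace that changes arbitrarily, at unknown times at least $K_0J$ rounds apart. Run plain SGD with $c=1$ and $p_0=1/d$, and reinitialize it every $K_0J$ rounds. Then $\mathcal R_T\le C\sqrt{rKT}$ with probability at least $1-1/T$.*

*Proof.* Between two resets the targets span at most $2r$ dimensions. Since $K_\star\le K_0\le d\log\Lambda$, Theorem 3 bounds the regret of each period by $CK_0\sqrt{rJ}$. Sum over the at most $2K/K_0$ periods and take a union bound. ∎

The moving-subspace theorem of Anonymous (2027) allows more frequent subspace changes, but it requires the rank, block excitation and a path-length budget.

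**Conclusion and scope.** In the regime studied, replacing $\theta$ by $Wa$ changes the dimension factor in the regret of SGD from $\sqrt d$ to $\sqrt r$, and on i.i.d. tasks the factorization learns the optimal constant gain. By (3), SGD with this tuning stays on the $\sqrt{KT}$ rung and does not reach the rate of change detection. We have not optimized $c_0$ or the other exponents, and the proofs certify the limits only at very large sizes. Anisotropic designs, general initializations, and long horizons with neither excitation nor resets remain open.

## REFERENCES

Anonymous. Known-subspace rate ladder for streaming low-rank regression with fast coefficient drift. ICLR submission, 2027.

D. Baby and Y.-X. Wang. Online forecasting of total-variation-bounded sequences. *NeurIPS*, 2019.

A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

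G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.

F. Chen, D. Kunin, A. Yamamura, and S. Ganguli. Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks. *NeurIPS*, 2023.

L. Collins, A. Mokhtari, S. Oh, and S. Shakkottai. MAML and ANIL provably learn representations. *ICML*, 2022.

A. Damian, T. Ma, and J. D. Lee. Label noise SGD provably prefers flat global minimizers. *NeurIPS*, 2021.

D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Annals of Statistics*, 1998.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

T. Duong, Z. Wang, and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

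E. J. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

H. Khosravi and X. Huo. Catching a moving subspace: Low-rank bandits beyond stationarity. arXiv:2605.20269, 2026.

Z. Li, T. Wang, and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

L. Ljung and S. Gunnarsson. Adaptation and tracking in system identification: A survey. *Automatica*, 1990.

Y. Ollivier. Online natural gradient as a Kalman filter. *Electronic Journal of Statistics*, 2018.

N. Saunshi, Y. Zhang, M. Khodak, and S. Arora. A sample complexity separation between non-convex and convex meta-learning. *ICML*, 2020.

R. S. Sutton. Adapting bias by gradient descent: An incremental version of delta-bar-delta. *AAAI*, 1992.

N. Tripuraneni, C. Jin, and M. I. Jordan. Provable meta-learning of linear representations. *ICML*, 2021.

A. Varre, M. Sagitova, and N. Flammarion. SGD vs GD: Rank deficiency in linear networks. *NeurIPS*, 2024.

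T. Zhang, Z. Zhou, M. Wang, A. Han, W. Huang, T. Suzuki, and J. Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.

L. Ziyin, M. Wang, H. Li, and L. Wu. Parameter symmetry and noise equilibrium of stochastic gradient descent. *NeurIPS*, 2024.

## A PROOF OF THEOREM 1: LINEAR LEARNERS

**Roadmap.** Convexity removes the random design. What remains is the prediction of scalar stationary sequences.

*Step 1: removing the design.* Let $\mathcal K$ be the covariance of $(\theta_1^*,\dots,\theta_t^*)$, and let $\mathcal X=\operatorname{diag}(x_1x_1^\top,\dots,x_{t-1}x_{t-1}^\top,0)$. Given the covariates, the best affine estimator of this vector has error covariance
$$\mathcal K^{1/2}\big(I+\sigma^{-2}\mathcal K^{1/2}\mathcal X\mathcal K^{1/2}\big)^{-1}\mathcal K^{1/2}.$$
This is operator convex in $\mathcal X$, and $\mathbb E\mathcal X=\operatorname{diag}(I,\dots,I,0)$. By Jensen's inequality, the risk is at least that of the best linear prediction of $\theta_t^*$ from direct observations $\theta_j^*+\mathcal N(0,\sigma^2I)$, $j<t$.

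*Step 2: scalar prediction.* At lag $j$ the targets have covariance $(1-|j|/J)_+M$, so the problem separates in an eigenbasis of $M$. The Kolmogorov–Szegő formula says that a stationary sequence with spectrum $f$ has linear prediction variance $\exp(\frac1{2\pi}\int_{-\pi}^\pi\log f)$ given its infinite past. Apply it to the noisy observations and subtract $\sigma^2$. An eigenvalue $\gamma>0$ contributes at least $\sigma^2(e^{\mathcal I}-1)\ge\sigma^2\mathcal I$ per round, where
$$\mathcal I=\frac1{2\pi}\int_{-\pi}^\pi\log\Big(1+\frac{\gamma\sin^2(J\phi/2)}{\sigma^2J\sin^2(\phi/2)}\Big)d\phi .$$

*Step 3: the integral.* Put $h=2\sqrt{\gamma/J}/\sigma$, so that $h\to0$ and $Jh\to\infty$. Since $|\sin(\phi/2)|\le|\phi|/2$,
$$\frac{\mathcal I}h\ge\frac1{2\pi}\int_{|x|\le\pi/h}\log\Big(1+\frac{\sin^2(Jhx/2)}{x^2}\Big)dx .$$
On compact intervals avoiding zero, the phase $Jhx/2$ equidistributes modulo $\pi$. Also $\int_{\mathbb R}\log(1+w^2/x^2)\,dx=2\pi|w|$. Hence the lower limit of $\mathcal I/h$ is at least the mean of $|\sin|$, which is $2/\pi$. Summing $\frac T2\sigma^2\mathcal I$ over the eigenvalues proves the first claim.

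For the second claim, draw $\omega$ uniformly from the sphere and give each segment an independent sign. Then $M=I/d$. ∎

## B FROM SGD TO TWO DIFFERENTIAL EQUATIONS

**Roadmap.** Lemma 7 shows that the error becomes small early in each segment. Lemma 8 computes the drift during the rest of it. Lemma 9 reduces both phases to $r$ dimensions. Assumptions 1 and 2 hold throughout.

**Conventions.** A quantity is $\tilde O(x)$ if its norm is at most $\Lambda^{C'}x$ for an absolute constant $C'$. Thus $\eta\le J^{-1/2}$ and $J=\tilde O(\eta^{-2})$. A quantity is *negligible* if it is $\tilde O(\eta^{1/4})$. Finitely many exponents $C'$ occur, and none depends on $c_0$. We fix $c_0$ so small that all negligible quantities are at most $\Lambda^{-10}$.

Cut long segments into pieces, and extend the last segment if necessary. There are then at most $K+2$ segments. All have length in $[J,2J)$, except that the first may be shorter. The first $\lceil\Lambda^8/\eta\rceil=o(J)$ rounds of a segment form its *fast phase*, and the remaining rounds form its *slow phase*. One round advances the fast time $u$ by $\eta$ and the slow time $\tau$ by $\sigma^2\eta^2=c/(mJ)$. Integrals along the iterates denote the corresponding sums.

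**State variables.** Write
$$e=\theta^*-\theta,\quad P=WW^\top,\quad s=\|a\|^2,\quad Q=W^\top W-aa^\top,\quad p=p_0\exp(-\tau).$$
Let $U_\perp$ complete $U$ to an orthonormal basis, and put
$$A=U^\top PU,\quad B=U_\perp^\top PU,\quad D=U_\perp^\top PU_\perp,\quad z=U^\top\theta,\quad v=A^{-1}z,$$
$$q=\lambda_{\min}\big(A^{1/2}(I-vv^\top)A^{1/2}\big).$$

We stop the process when $\|W\|^2+\|a\|^2>\Lambda$ or $q<\Lambda^{-3}$. All statements are made up to and including this time, and Section C shows that it is never reached. Note that $A\succeq qI$ and $1-\|v\|^2\ge q/\|A\|$.

A subscript $+$ denotes the next iterate. Since $\rho=\sigma^2\eta^2(m-d)/2$, expanding the update gives
$$\begin{aligned}
\theta_+&=\theta+\eta Hg+\eta^2gg^\top\theta-\rho\theta+\tilde O(\eta^3),\\
P_+&=P+\eta(g\theta^\top+\theta g^\top)+\eta^2s\,gg^\top,\\
s_+&=s+2\eta\langle g,\theta\rangle+\tilde O(\eta^2),\\
Q_+&=Q+\eta^2\big(\|g\|^2aa^\top-W^\top gg^\top W\big)+2\rho\,aa^\top+\tilde O(\eta^3).
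\end{aligned}\tag{4}$$
Conditionally on the past, $\mathbb E_tg=e$ and $\mathbb E_tgg^\top=(\sigma^2+\|e\|^2)I+2ee^\top$.

**Concentration.** Let $\zeta_t$ be a polynomial of degree at most two in $g_t$, with predictable coefficients bounded by predictable numbers $w_t=\tilde O(1)$. Outside probability $J^{-1000}$, we have $\|g_t\|=\tilde O(1)$ for all $t$, and for every interval $I$,
$$\sum_{t\in I}(\zeta_t-\mathbb E_t\zeta_t)=\tilde O\Big(\big(\textstyle\sum_{t\in I}w_t^2\big)^{1/2}+\eta^2\Big). \tag{5}$$
This follows by truncating the Gaussians and applying the Azuma–Hoeffding supermartingale bound with its parameter on a dyadic grid. We use (5) for fewer than $J^{100}$ sequences, and work on the event that it holds for all of them.

**Lemma 7** (Relaxation). *Always $\|e\|\le3+o(1)$. In slow phases, $e=\tilde O(\sqrt\eta)$ and $H^{-1}=\tilde O(1)$.*

*Proof.* We first show that $e^\top He\ge\Lambda^{-7}\|e\|^2$. If $\|\theta\|\ge\Lambda^{-3}$, then $s\ge\|\theta\|^2/\|W\|^2\ge\Lambda^{-7}$. Otherwise $\|e\|\le2$ and
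$$\|W^\top e\|\ge b_0\sqrt q-\Lambda^{-5/2}\ge\tfrac12b_0\Lambda^{-3/2}.$$

Put $\gamma=\eta\Lambda^{-7}$. Within a segment, (4) now gives
$$\|e_+\|^2\le(1-\gamma)\|e\|^2-\gamma\|e\|^2+\zeta+\tilde O(\eta^2),$$
where $\zeta$ is a martingale difference with coefficients $\tilde O(\eta\|e\|)$. Unroll this over $n$ rounds, with weights $\pi_j=(1-\gamma)^{n-1-j}$. By (5) and the AM–GM inequality,
$$\sum_j\pi_j\zeta_j\le\gamma\sum_j\pi_j\|e_j\|^2+\tilde O(\eta).$$
Hence $\|e_n\|^2\le(1-\gamma)^n\|e_0\|^2+\tilde O(\eta)$, which is $\tilde O(\eta)$ after the fast phase.

The error at the start of a segment is at most 1 for the first segment, $3+o(1)$ for the second, and $2+o(1)$ afterwards. Finally, in slow phases $\|\theta\|\ge b_0/2$, so $s\ge1/(C\Lambda)$. ∎

**Lemma 8** (Averaging). *Let $F(W,a)$ be a symmetric matrix whose value and first two derivatives are $\tilde O(1)$ near the trajectory. Over any part of a slow phase,*
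$$\eta\sum e^\top Fe=\frac12\int\operatorname{tr}(FH)\,d\tau+\tilde O(\sqrt\eta). \tag{6}$$
*With $\bar\lambda=\frac{m+1}2H^{-1}\theta^*$, the change of $P$ over the same rounds is*
$$\int\big(\bar\lambda\theta^{*\top}+\theta^*\bar\lambda^\top-P\big)d\tau+\tilde O(\sqrt\eta). \tag{7}$$

*Proof.* A phase has $\tilde O(\eta^{-2})$ rounds. Per-round errors $\tilde O(\eta^{5/2})$ therefore sum to $\tilde O(\sqrt\eta)$. By (5), so do martingale differences with coefficients $\tilde O(\eta^{3/2})$. We discard terms of both kinds.

*Step 1: second moments.* Let $X$ solve $HX+XH=F$. Its value and first two derivatives are $\tilde O(1)$. The increment of $e^\top Xe$ is
$$-2\eta\,e^\top XHg+\eta^2g^\top HXHg+\eta\,e^\top X'[g]e+\tilde O(\eta^{5/2}),$$
where $X'[g]$ is linear in $g$. Its conditional mean is
$$-\eta\,e^\top Fe+\tfrac12\sigma^2\eta^2\operatorname{tr}(FH)+\tilde O(\eta^{5/2}).$$
The increments telescope to $\tilde O(\eta)$, which proves (6).

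*Step 2: the gradient sum.* Let $\xi=H^{-1}e$ and $\mathcal L(g)=g\theta^\top+\theta g^\top+2\langle g,\theta\rangle I$, so that $H_+=H+\eta\mathcal L(g)+\tilde O(\eta^2)$. Expanding $H_+\xi_+=e_+$ gives
$$\xi_+-\xi=-\eta g+H^{-1}\big[\eta^2\mathcal L(g)g-\eta^2gg^\top\theta+\rho\theta-\eta\mathcal L(g)\xi\big]+\tilde O(\eta^{5/2}).$$

In units of $\sigma^2\eta^2\theta$, the first three terms in brackets have leading conditional means $d+3$, $-1$ and $(m-d)/2$. The fourth has mean
$$-\eta\big(ee^\top H^{-1}\theta+\theta\,e^\top H^{-1}e+2H^{-1}ee^\top\theta\big).$$
By (6), we may replace $\eta ee^\top$ by $\frac12\sigma^2\eta^2H$ inside the sum, so the fourth term contributes $-(d+3)/2$. The four contributions add to $(m+1)/2$. Since $\xi=\tilde O(\sqrt\eta)$, telescoping gives
$$G:=\eta\sum g=\int\bar\lambda\,d\tau+\tilde O(\sqrt\eta).$$

*Step 3: the change of $P$.* By (4), this change equals
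$$G\theta^{*\top}+\theta^*G^\top-\eta\sum(ge^\top+eg^\top)+\eta^2\sum s\,gg^\top .$$
By (6), the last two terms add to $\int(-H+sI)\,d\tau+\tilde O(\sqrt\eta)$. Since $H=P+sI$, this proves (7). ∎

**Lemma 9** (Reduction to the subspace).

(a) *$s\le C$ and $\|W\|^2\le C\sqrt m$.*

(b) *$B$, $\;D-pI$, $\;U_\perp^\top\theta$ and $s-\langle v,z\rangle$ are negligible.*

(c) *For $t'\le t$, we have $q_t\ge\exp(\tau_{t'}-\tau_t)\,q_{t'}$ up to a negligible error.*

(d) *In each phase of a segment with coefficient $b$, the pair $(A,z)$ is negligibly close to a Lipschitz curve that solves the following equations with a negligible additive forcing term. Here $s=\langle v,z\rangle$ and $\epsilon=b-z$.*
$$\text{Fast phase, time }u:\qquad \dot A=\epsilon z^\top+z\epsilon^\top,\qquad \dot z=(A+sI)\epsilon. \tag{8}$$
$$\text{Slow phase, time }\tau:\qquad z=b,\qquad \dot A=\lambda b^\top+b\lambda^\top-A,\qquad \lambda=\tfrac{m+1}2(A+sI)^{-1}b. \tag{9}$$

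*Proof. Step 1: the imbalance.* By (4),
$$\mathbb E_t(Q_+-Q)=\sigma^2\eta^2\big((m-1)aa^\top-Q\big)+\tilde O(\eta^2\|e\|^2+\eta^3).$$
By Lemma 7 and (5), the equation
$$dQ/d\tau=(m-1)aa^\top-Q \tag{10}$$
holds in integrated form with error $\tilde O(\eta)$ per segment. Each full segment discounts earlier errors by a factor at most $\exp(-c/m)$, so the accumulated error is still $\tilde O(\eta)$. Thus
$$Q_t\succeq\exp(\tau_{t'}-\tau_t)\,Q_{t'}-\tilde O(\eta)I,\qquad\text{and in particular}\qquad Q\succeq(p-\tilde O(\eta))I. \tag{11}$$

We have $a^\top Qa=\|\theta\|^2-s^2$ and $\|\theta\|\le5$. Together with (11), this gives $s\le C$. Along (10), the quantity $\|Q-pI\|_F^2$ starts at zero and has derivative at most $50m-2\|Q-pI\|_F^2$. It therefore stays below $Cm$, which proves (a).

*Step 2: the orthogonal block.* In a fast phase, the increment of $\operatorname{tr}D$ has conditional mean $-2\eta\|U_\perp^\top\theta\|^2+\tilde O(\eta^2)$. By (5), the whole phase raises $\operatorname{tr}D$ by at most $\tilde O(\sqrt\eta)$. In a slow phase, (7) and $U_\perp^\top\theta^*=0$ show that $\operatorname{tr}D$ decays at unit rate in $\tau$, with the same error. Discounting as before,
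$$\operatorname{tr}D\le(d-r)p+\tilde O(\sqrt\eta).$$

The matrix $P$ has the same spectrum as $W^\top W\succeq Q$. Hence $P-(p-\tilde O(\eta))I$ is positive semidefinite, and its $U_\perp$ block has trace $\tilde O(\sqrt\eta)$. It follows that $D-pI=\tilde O(\sqrt\eta)$ and $B=\tilde O(\eta^{1/4})$.

*Step 3: the hidden layer.* Let $\Pi$ project onto the row space of $U^\top W$. Put $W_\perp=U_\perp^\top W$ and $a_\perp=(I-\Pi)a$. Then $\Pi a=W^\top Uv$, and $\|W_\perp\Pi\|=\|BA^{-1/2}\|$ is negligible. Testing (11) in the direction of $a_\perp$ gives
$$\|a_\perp\|^2\le\|D\|-p+\tilde O(\eta)=\tilde O(\sqrt\eta).$$
Since $s=\langle v,z\rangle+\|a_\perp\|^2$ and $U_\perp^\top\theta=W_\perp\Pi a+W_\perp a_\perp$, this proves (b).

Up to a negligible error, $Q$ is now block diagonal with respect to $\Pi$. Its first block is orthogonally similar to $A^{1/2}(I-vv^\top)A^{1/2}$, and its second has norm at most $p$. By (11), all eigenvalues of $Q$ are at least $p$, again up to a negligible error. So $q$ is negligibly close to the $r$-th largest eigenvalue of $Q$, and (c) follows from (11).

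*Step 4: the equations.* In integrated form, (8) follows from (4), (5) and (b), and (9) follows from (7), Lemma 7 and (b). The errors are negligible. For the curve in (d), take the initial value plus the integral of the vector field along the iterates, with $z=b$ in slow phases. The vector fields are $\tilde O(1)$-Lipschitz, so the forcing term is negligible. ∎

## C PROOF OF THEOREM 3: UNKNOWN SUBSPACE

**Roadmap.** Lemma 10 bounds the average size of $v$. Lemma 11 charges each jump to that bound. Lemma 12 uses excitation to keep $q$ large over long horizons.

We compute along (8) and (9). By Lemma 9(d), each computation transfers to SGD with a negligible error per phase, which we omit. In slow phases $s$ and $\|v\|$ are at least $1/(C\Lambda)$, so relative errors in these quantities are negligible too.

Put $N=1/(1-\|v\|^2)$. Differentiating $Av=z$ gives, in a fast phase,
$$\dot v=\epsilon-\langle v,\epsilon\rangle v,\qquad \dot s=2\langle\epsilon,z\rangle,\qquad \dot N=2\langle v,\epsilon\rangle N. \tag{12}$$
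In a slow phase, using $sA^{-1}\lambda=\frac{m+1}2v-\lambda$, it gives
$$\dot v=\lambda-\langle v,\lambda\rangle v-\tfrac{m-1}2v,\qquad \frac{\dot s}s=1-2\langle v,\lambda\rangle,\qquad \frac{\dot N}N=2\langle v,\lambda\rangle-(m-1)(N-1). \tag{13}$$

For segment $k$, with coefficient $b_k$, define
$$L_k=\int_{\rm fast}\|\epsilon\|^2du,\qquad \beta_k=(m-1)\int_{\rm slow}(N-1)\,d\tau .$$
By Lemma 9(b), and by (6) with $F=I$,
$$2\eta\,\mathcal R_T=\sum_kL_k+\frac12\int_{\rm slow}\operatorname{tr}H\,d\tau. \tag{14}$$

**Lemma 10** (Volume budget). *Over consecutive segments of total slow duration $\tau_0$ that begin with $q\ge1/(Cm)$,*
$$\sum_k\beta_k\le(1+o(1))\,r\,(\tau_0+2\log m).$$

*Proof.* Let
$$V=\log\det\big(A^{1/2}(I-vv^\top)A^{1/2}\big)=\log\det A-\log N .$$
In a fast phase, both terms have derivative $2\langle v,\epsilon\rangle$, so $V$ is constant. In a slow phase, $\log\det A$ has derivative $2\langle v,\lambda\rangle-r$, so
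$$\dot V=(m-1)(N-1)-r.$$
Integrate, and use $r\log q\le V\le r\log(C\sqrt m)$. ∎

**Lemma 11** (Cost of a jump). *We have $L_1,L_2\le C\log m$, and for $k\ge3$,*
$$L_k\le\frac{1+o(1)}{\sqrt c}\Big(\tfrac12\sqrt{\beta_k}+\tfrac32\sqrt{\beta_{k-1}}\Big)+C(\beta_k+\beta_{k-1}).$$
*Moreover, $\|v\|^2\le(1+o(1))\beta_k/c$ at the end of each segment $k\ge2$.*

*Proof. Step 1: a monotone quantity.* In a fast phase, let
$$Y=N\big(\langle v,b\rangle-s/2\big),\qquad \chi=\langle v,\epsilon\rangle=\langle v,b\rangle-s.$$
By (12), $\langle v,b\rangle-s/2$ has derivative $\|\epsilon\|^2-\chi\langle v,b\rangle$. Hence
$$\dot Y=N\big(\|\epsilon\|^2-\chi\langle v,b\rangle+2\chi\langle v,b\rangle-\chi s\big)=N\big(\|\epsilon\|^2+\chi^2\big).$$

Also $|Y|=\frac N2|\langle v,b+\epsilon\rangle|\le3N\|v\|$, so
$$1+Y^2/9\le1+N^2\|v\|^2\le N^2 .$$
For $\psi(y)=3\operatorname{arsinh}(y/3)$, it follows that $\frac d{du}\psi(Y)\ge\|\epsilon\|^2$. Therefore
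$$L_k\le\psi(Y_{\rm end})-\psi(Y_{\rm start}). \tag{15}$$
In the first two segments, Lemma 9 gives $N\le\|A\|/q\le Cm^{3/2}$. This proves the bounds on $L_1$ and $L_2$.

*Step 2: endpoints of a slow phase.* Fix $k\ge2$ and write $\beta=\beta_k$. Mark the start and end of the slow phase by "in" and "out". Its duration is $\ell/(m-1)$, where $(1-o(1))c\le\ell\le2c$.

Put $\nu=\|v\|^2$. Then
$$2\langle v,\lambda\rangle=(m+1)\,v^\top(A+sI)^{-1}Av\in[0,(m+1)\nu].$$
By (13), and since $N-1\ge\nu$,
$$-(m-1)\nu\le\dot\nu\le2\nu,\qquad \dot N/N\le2\nu.$$

The upper bound on $\dot\nu$ gives $\nu\ge(1-o(1))\nu^{\rm out}$ throughout the phase. Thus $\nu^{\rm out}\le(1+o(1))\beta/c$, which is the last claim of the lemma.

The lower bound on $\dot\nu$ and the concavity of the logarithm give
$$\beta\ge\int_0^\ell\frac{\nu^{\rm in}e^{-y}}{1-\nu^{\rm in}e^{-y}}\,dy=\log\frac{1-\nu^{\rm in}e^{-\ell}}{1-\nu^{\rm in}}\ge(1-e^{-\ell})\log N^{\rm in}.$$
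Combining this with $\dot N/N\le2\nu$, we get $N^{\rm out}\le e^{C\beta}$.

Finally, (13) shows that $\log(Ns)$ has derivative $1-(m-1)(N-1)$. Since $s\le\|v\|$,
$$N^{\rm in}s^{\rm in}\le e^\beta N^{\rm out}s^{\rm out}\le e^{C\beta}\|v^{\rm out}\|.$$

*Step 3: combination.* For $k\ge3$, the fast phase starts at $z=b_{k-1}$ and ends at $z=b_k$. So
$$Y_{\rm end}=\tfrac12N_k^{\rm in}s_k^{\rm in}\le\tfrac12e^{C\beta_k}\|v_k^{\rm out}\|,$$
$$-Y_{\rm start}=N_{k-1}^{\rm out}\big\langle v_{k-1}^{\rm out},\tfrac12b_{k-1}-b_k\big\rangle\le\tfrac32e^{C\beta_{k-1}}\|v_{k-1}^{\rm out}\|.$$
The function $\psi$ is odd and increasing, and $\psi(ye^w)\le y+3w$ for $y,w\ge0$. Substituting into (15) proves the bound. ∎

**Lemma 12** (Recurrence). *Under Assumption 3, $q\ge1/(Cm)$ at all times, and $q\ge m^{0.47}$ after the first $m+1$ segments.*

*Proof.* Divide the segments after the first into stretches of $m$ segments. Each stretch has slow duration at most $2c$. By Lemma 9(c) and induction, it suffices to show that a complete stretch that starts with $q\ge1/(Cm)$ contains a time with $q\ge m^{0.48}$.

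*Step 1: a group with small cost.* Let $n=\lceil m^{1/100}\rceil$. The coefficients of any $n$ consecutive full segments span $\mathbb R^r$, so $r\le n$. Lemma 10 then gives $\sum\beta_k\le3n\log m$ over the stretch.

Split the stretch into groups of $n+1$ segments, discarding any remainder. Some group has
$$\sum\beta_k\le\frac{9n^2\log m}m\le\delta^2,\qquad \delta:=m^{-0.489}.$$
Let $t_1$ be the end of its first segment. By Lemma 11, $\|v\|\le C\delta$ at the end of each segment of the group, and $L_k\le C\delta$ for its last $n$ segments.

*Step 2: $A$ moves little in these $n$ segments.* In a slow phase $\|\dot A\|\le Cm$, so $A$ moves by at most $C$.

In a fast phase, $\|\dot A\|\le C\|\epsilon\|$ and $\frac d{du}\|\epsilon\|\le-s\|\epsilon\|$. Until $\|\epsilon\|$ falls to $m^{-1/2}$, its integral is at most $\sqrt m\,L_k\le Cm^{0.011}$. After that, $s\ge\|z\|^2/\|A\|\ge1/(C\sqrt m)$, so the remaining integral is at most $C$.

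The total movement of $A$ over the $n$ segments is therefore at most $Cm^{0.021}$.

*Step 3: excitation.* Let $\omega$ be a unit vector. At the end of one of these segments,
$$\mu\le\langle\omega,Av\rangle^2\le(\omega^\top A\omega)\,s\le C\delta\,\omega^\top A\omega .$$
By Step 2, $\omega^\top A\omega\ge m^{0.489}/C$ already at time $t_1$. This holds for every $\omega$, so at time $t_1$,
$$q\ge\lambda_{\min}(A)(1-\|v\|^2)\ge m^{0.48}.\qquad∎$$

**Completing the proof of Theorem 3.**

*Step 1: the process is not stopped.* Lemma 9(a) excludes the norm condition. If $K\le m\log(\Lambda)/c$, then Lemma 9(c) gives $q\ge\Lambda^{-2}/4$ throughout. Under Assumption 3, Lemma 12 gives $q\ge1/(Cm)$. In both cases $q>\Lambda^{-3}$.

*Step 2: fast phases.* The total slow time is $\bar\tau=(1+o(1))cK/m$. By Lemma 10,
$$\mathcal B:=\sum_k\beta_k\le(1+o(1))\,r\,(cK/m+2\log m).$$
Lemma 11 and the Cauchy–Schwarz inequality give
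$$\sum_kL_k\le(2+o(1))\sqrt{K\mathcal B/c}+C\mathcal B+C\log m .$$

*Step 3: slow phases.* Taking traces in (10) gives $\int\operatorname{tr}Q\,d\tau\le dp_0+(m-1)\int s\,d\tau$. Fast phases contribute negligibly to these integrals. We also have $\operatorname{tr}H=\operatorname{tr}Q+(d+1)s$, and $s^2\le\|v\|^2\le N-1$ in slow phases. Hence
$$\frac12\int_{\rm slow}\operatorname{tr}H\,d\tau\le\frac{dp_0}2+\frac{m+d}2\sqrt{\frac{\bar\tau\,\mathcal B}{m-1}} .$$

*Step 4: summation.* For $K\ge K_\star$, the last two bounds are each at most $CK\sqrt{r/m}$. Under the additional conditions for (1), their sum is at most
$$(1+o(1))\Big[2+\frac c2\Big(1+\frac dm\Big)\Big]K\sqrt{\frac rm}.$$
By (14), multiplying by $1/(2\eta)=\frac\sigma2\sqrt{mJ/c}$ proves both claims. ∎

## D PROOF OF THEOREM 5: THE KALMAN GAIN

**Roadmap.** Once $A$ is large, one segment changes $A/\sqrt m$ by a small explicit step. The mean step decreases the normalized tracking cost $\operatorname{tr}(\Sigma R^{-1})+\operatorname{tr}R$.

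By Hoeffding's inequality and $m^{1/100}\ge\log^2J$, Assumption 3 holds with $\mu=\lambda_{\min}(\Sigma)/2$ with probability tending to one. Put $\kappa=m^{0.03}$ and $\alpha=\sqrt m/\kappa$. After $m+1$ segments, Lemmas 9 and 12 give
$$\alpha I\preceq A\preceq C\sqrt m\,I$$
at all times. Steps 1–3 concern these later segments.

*Step 1: one segment.* Let $A_k$ be the value of $A$ at the start of segment $k$, and let $\delta_k=b_k-b_{k-1}$.

In the fast phase, $\|\epsilon(u)\|\le3e^{-\alpha u}$. So both $A(u)-A_k$ and $s$ are $O(1/\alpha)$, and Duhamel's formula gives
$$\|\epsilon(u)-e^{-uA_k}\delta_k\|\le C\alpha^{-1}u\,e^{-\alpha u}.$$
It follows that
$$L_k=\tfrac12\delta_k^\top A_k^{-1}\delta_k+O(\alpha^{-3}). \tag{16}$$

The slow phase lasts $c/m$, up to a negligible error, and in it $\|\dot A\|\le Cm/\alpha$. So $A-A_k$ remains $O(1/\alpha)$, and $\lambda=\frac m2A_k^{-1}b_k+O(m\alpha^{-3})$.

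Now integrate $\dot A=\epsilon b_k^\top+b_k\epsilon^\top-2\epsilon\epsilon^\top$ over the fast phase and (9) over the slow phase. With $R_k=A_k/\sqrt m$, we obtain
$$R_{k+1}=R_k+\frac1m\Phi_k(R_k)+O(\kappa^3/m^2),$$
where
$$\Phi_k(R)=R^{-1}\big(\delta_k+\tfrac c2b_k\big)b_k^\top+b_k\big(\delta_k+\tfrac c2b_k\big)^\top R^{-1}-2\int_0^\infty e^{-uR}\delta_k\delta_k^\top e^{-uR}du-cR .$$

*Step 2: the mean step.* Fix $R$ with $\kappa^{-1}I\preceq R\preceq CI$. Let $S=R^{-1}\Sigma R^{-1}$ and $\bar\Phi(R)=\mathbb E\Phi_k(R)$. We have $\mathbb E\delta_kb_k^\top=\Sigma$ and $\mathbb E\delta_k\delta_k^\top=2\Sigma$. In an eigenbasis of $R$, with eigenvalues $w_i$,
$$\begin{aligned}
\bar\Phi(R)_{ij}&=S_{ij}\Big[\big(1+\tfrac c2\big)(w_i+w_j)-\frac{4w_iw_j}{w_i+w_j}\Big]-c\,w_i\mathbf 1_{i=j}\\
&=(S-I)_{ij}\Big[\frac c2(w_i+w_j)+\frac{(w_i-w_j)^2}{w_i+w_j}\Big].
\end{aligned}$$
The function $f(R)=\operatorname{tr}(\Sigma R^{-1})+\operatorname{tr}R$ has gradient $I-S$. Therefore
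$$\langle\nabla f(R),\bar\Phi(R)\rangle\le-\frac c\kappa\|S-I\|_F^2. \tag{17}$$

*Step 3: summation.* On this set of matrices, $f$ and $\Phi_k$ are $O(\kappa)$, their first derivatives are $O(\kappa^2)$, and $\nabla^2f=O(\kappa^3)$. Expand $f$, and replace $R_k$ by $R_{k-1}=R_k+O(\kappa/m)$ in the linear term:
$$f(R_{k+1})-f(R_k)=\frac1m\big\langle\nabla f(R_{k-1}),\Phi_k(R_{k-1})\big\rangle+O(\kappa^5/m^2).$$

The matrix $R_{k-1}$ is determined before $b_{k-1}$ and $b_k$ are drawn. Subtract from each inner product its conditional mean, and set the difference to zero when $R_{k-1}$ is outside the set. The differences with even $k$ form a martingale difference sequence bounded by $C\kappa^3$, and so do those with odd $k$.

Write $S_k=R_k^{-1}\Sigma R_k^{-1}$. Azuma's inequality, (17) and $f\ge0$ give, with probability tending to one,
$$\frac1K\sum_k\|S_k-I\|_F^2\le C\Big(\frac{\kappa^2m}K+\kappa^4\sqrt{\frac{\log J}K}+\frac{\kappa^6}m\Big)\le Cm^{-0.82}.$$

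With $\Delta=R-\Sigma^{1/2}$, we have $R(I-S)R=R\Delta+\Delta\Sigma^{1/2}$. Taking the inner product with $\Delta$ shows that $\|\Delta\|_F\le C\|S-I\|_F$. Hence
$$\frac1K\sum_k\|R_k-\Sigma^{1/2}\|^2\le Cm^{-0.82},\qquad \frac1K\sum_k\|R_k^{-1}-\Sigma^{-1/2}\|\le C\kappa\,m^{-0.41}=o(1). \tag{18}$$

*Step 4: the gain.* By Lemma 9(b), during segment $k$,
$$H/\sqrt m=UR_kU^\top+O\big(\exp(-\tau)+m^{-1/2}\big).$$
The first $m+1$ segments are a vanishing fraction of the horizon, and $H/\sqrt m$ is bounded there. The time average of $\exp(-\tau)$ also tends to zero. Since $\eta\sqrt m\,\Sigma^{1/2}=\sqrt{c/2}\;\Gamma_{\rm Kal}$, (18) proves (2).

*Step 5: the regret.* By Lemmas 9–11, the first $m+1$ segments contribute $O(m^{3/2})=o(K/\sqrt m)$ to (14). For the others, (16), (18) and the law of large numbers give
$$\sum_kL_k=(1+o(1))\,\frac{K\operatorname{tr}\Sigma^{1/2}}{\sqrt m}.$$

In slow phases, $\operatorname{tr}H=\operatorname{tr}A+(d-r)p+ds$ and $s=b_k^\top A_k^{-1}b_k+O(\alpha^{-3})$. The term containing $p$ integrates to at most $dp_0\le m^{3/2}$. Applying (18) and the law of large numbers again,
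$$\frac12\int_{\rm slow}\operatorname{tr}H\,d\tau=(1+o(1))\,\frac c2\Big(1+\frac dm\Big)\frac{K\operatorname{tr}\Sigma^{1/2}}{\sqrt m}.$$
Substituting these two sums into (14) proves (3). ∎
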